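\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{natbib}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}
\allowdisplaybreaks

\begin{frontmatter}

\title{An Elementary Convergence Proof for the Bearing-Only
Fermat-Weber Location Problem with a Unicycle Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the three convergence theorems of
Cheah, Deghat and Guivant for a unicycle that seeks the Fermat--Weber
point of non-collinear beacons using bearings alone. The theorems cover
stationary beacons, stationary beacons with saturated inputs, and
beacons that share a constant velocity. We keep the original control
laws and the original assumption that the agent never hits a beacon.
The proof differentiates the position error along the heading and
applies convexity of the cost. Integrating the resulting inequality
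replaces both LaSalle's invariance principle and Barbalat's lemma.
Only elementary calculus is used, and no bearing is differentiated.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Given beacons with positive weights, the Fermat-Weber Location Problem
(FWLP) asks for the point whose weighted total distance to them is
least; see \cite{plastria}. The negative gradient of this cost is a
weighted sum of unit vectors pointing at the beacons. A robot can
therefore evaluate it from bearings, without measuring any distance.

\cite{trinh} used this fact to guide a single-integrator agent.
\cite{lephan} treated double integrators and moving beacons, and
\cite{cheah25} treated Euler--Lagrange systems. A unicycle is harder to
analyze because the cost stops decreasing whenever the heading is
orthogonal to the gradient. \cite{zhao} gave a general design for agents
with such motion constraints, and \cite{vantran} studied bearing-based
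formation tracking for nonholonomic agents. For a twice differentiable,
strictly concave and radially unbounded field,
\citet[Proposition III.1]{li} proved by LaSalle's principle that
projected gradient feedback takes a unicycle to the maximum. The
Fermat--Weber cost, however, is not differentiable at the beacons.

The control laws and convergence theorems considered here are due to
\cite{cheah26}. Their first proof combines a positivity lemma of
\cite{lephan} with LaSalle's principle. Their second is completed by
referring to the uniform continuity arguments of
\citet[Theorems 3--4]{zhao}. Their third uses LaSalle's principle, an
analysis of the invariant set, and Barbalat's lemma. These tools require
care near a beacon, where the feedback is discontinuous and the bearing
rate can be arbitrarily large.

In this work, we avoid these tools by following one scalar, the
component of the position error along the heading. Turning toward the
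negative gradient decreases this scalar at a rate at least proportional
to the excess cost. Since the scalar is bounded, the excess cost cannot
persist. The contributions are as follows.

\noindent($i$) For stationary beacons and collision-free motion, a
single integration proves convergence, with or without saturation. The
same estimate shows that the excess cost is $O(1/t)$.

\noindent($ii$) For beacons with a common constant velocity and
collision-free motion, the same inequality proves tracking when it is
integrated over intervals of fixed length. No invariant set or limiting
heading has to be identified.

Several ingredients are borrowed. The Lyapunov functions and their
dissipation identities are those of \cite{cheah26}, rederived here in a
shorter form. The convexity inequality is standard, and \cite{lephan}
use it for single integrators. Body-frame errors are classical in
unicycle control \citep{kanayama}, and the idea of supplementing a weak
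Lyapunov function by a bounded auxiliary function goes back to
\cite{matrosov}. What we add is Lemma 2 and its use in all three proofs.
None of the proofs relies on a cited result.

\noindent\textit{Notations:} The norm $\|\cdot\|$ is Euclidean, and
$\bm{0}_2$ is the origin of $\mathbb{R}^2$. The symbols $o(\cdot)$ and
$O(\cdot)$ refer to $t\to\infty$ along a given trajectory.

\section{Preliminaries}

\subsection{Unicycle Model}
The agent has position $\bm{p}\in\mathbb{R}^2$ and heading angle
$\vartheta$. With $\bm{h}=[\cos\vartheta,\sin\vartheta]^\top$ and
$\bm{h}^\perp=[-\sin\vartheta,\cos\vartheta]^\top$, it obeys
\begin{equation}\label{model}
    \dot{\bm{p}}=\nu\bm{h},\qquad \dot{\bm{h}}=\omega\bm{h}^\perp,
\end{equation}
where the speed $\nu$ and the turning rate $\omega$ are the inputs. We
write the body-frame components of any $\bm{u}\in\mathbb{R}^2$ as
\[
    u_\parallel:=\bm{h}^\top\bm{u},\qquad
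    u_\perp:=(\bm{h}^\perp)^\top\bm{u}.
\]

\subsection{Fermat-Weber Location Problem}
Throughout, the beacons $\bm{p}_1,\dots,\bm{p}_n\in\mathbb{R}^2$ are
non-collinear, have weights $\gamma_i>0$, and move with a common
constant velocity $\bm{v}^*$, possibly zero. The Fermat--Weber point
$\bm{p}^*$ is the minimizer of
$\bm{z}\mapsto\sum_i\gamma_i\|\bm{p}_i-\bm{z}\|$. It exists because this
cost is continuous and radially unbounded. It is also unique: if there
were two minimizers, some beacon would lie off the line through them,
and the strict triangle inequality would give their midpoint a lower
cost. Hence $\dot{\bm{p}}^*=\bm{v}^*$, and the vectors
$\bm{r}_i:=\bm{p}_i-\bm{p}^*$ are constant.

Define the position error and the excess cost by
\begin{equation}\label{cost}
    \bm{\delta}:=\bm{p}-\bm{p}^*,\quad
    F:=\sum_{i=1}^n\gamma_i
    \bigl(\|\bm{r}_i-\bm{\delta}\|-\|\bm{r}_i\|\bigr)\geq0,
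\end{equation}
and write $F(t)$ for the value of $F$ at time $t$. Away from the
beacons, the bearings and their weighted sum are
\begin{equation}
    \bm{g}_i:=\frac{\bm{p}_i-\bm{p}}{\|\bm{p}_i-\bm{p}\|}
    =\frac{\bm{r}_i-\bm{\delta}}{\|\bm{r}_i-\bm{\delta}\|},\quad
    \bm{s}:=\sum_{i=1}^n\gamma_i\bm{g}_i .
\end{equation}
In particular, $\|\bm{s}\|\leq\Gamma:=\sum_i\gamma_i$. The first lemma
collects standard properties of the cost.

\noindent\textbf{Lemma 1.} \textit{If $F$ is bounded, then so is
$\bm{\delta}$. If $F\to0$, then $\bm{\delta}\to\bm{0}_2$. Moreover, away
from the beacons,}
\begin{equation}\label{basic}
    \dot F=-\bm{s}^\top\dot{\bm{\delta}},\qquad
    F\leq-\bm{s}^\top\bm{\delta}.
\end{equation}

\noindent\textit{Proof.} As a function of $\bm{\delta}$, the excess cost
is continuous, radially unbounded, and positive except at $\bm{0}_2$.
This gives the first two claims. The formula for $\dot F$ is the chain
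rule. The inequality is the weighted sum of
\[
    \|\bm{r}_i-\bm{\delta}\|=\bm{g}_i^\top(\bm{r}_i-\bm{\delta})
    \leq\|\bm{r}_i\|-\bm{g}_i^\top\bm{\delta}
\]
over $i=1,\dots,n$. $\hfill\blacksquare$

The second lemma is the key inequality. It holds for arbitrary inputs
$\nu$ and $\omega$.

\noindent\textbf{Lemma 2.} \textit{At any time when the agent is not at
a beacon and $\|\bm{\delta}\|\leq R$, every number $k\geq0$ satisfies}
\begin{equation}\label{key}
    kF+\ddt\delta_\parallel\leq\|\dot{\bm{\delta}}\|
    +R\bigl(k|s_\parallel|+|\omega-ks_\perp|\bigr).
\end{equation}

\noindent\textit{Proof.} By \eqref{basic} and \eqref{model},
\[
    kF\leq-ks_\parallel\delta_\parallel-ks_\perp\delta_\perp,\qquad
    \ddt\delta_\parallel=\bm{h}^\top\dot{\bm{\delta}}+\omega\delta_\perp .
\]
Add these and use $|\delta_\parallel|,|\delta_\perp|\leq R$.
$\hfill\blacksquare$

\section{Convergence of the unicycle agent to the Fermat--Weber point:
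stationary beacons}

\subsection{Problem Formulation}
We work under the two assumptions of \cite{cheah26}.

\noindent\textit{Assumption 1. The bearings $\bm{g}_1,\dots,\bm{g}_n$ are
available to the controller.}\\
\noindent\textit{Assumption 2. The agent never reaches a beacon.}

Each closed loop below is locally Lipschitz away from the beacons and
has at most linear growth. Under Assumption 2, its solution is therefore
defined and continuously differentiable on $[0,\infty)$. We do not
assume a uniform lower bound on the distances to the beacons.

\noindent\textbf{Problem 1.} \textit{For $\bm{v}^*=\bm{0}_2$, show that
each of the laws \eqref{law1} and \eqref{law2} below yields
$\bm{p}\to\bm{p}^*$.}

\subsection{Control Law}
In body-frame components, the first law of \cite{cheah26} reads
\begin{equation}\label{law1}
    \nu=k_ps_\parallel,\qquad \omega=k_hs_\perp .
\end{equation}
There the gains are positive constants. We let them vary in time, so
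that the same proof covers saturation.

\subsection{Stability Analysis}

\noindent\textbf{Theorem 1.} \textit{Let the beacons be stationary and
let Assumptions 1--2 hold. Let $k_p$ and $k_h$ be positive constants or,
more generally, continuous functions of time with values in some
interval $[m,M]\subset(0,\infty)$. Then the agent \eqref{model} under
the law \eqref{law1} satisfies $\bm{p}\to\bm{p}^*$ as $t\to\infty$.}

\noindent\textit{Proof.} Here $\dot{\bm{\delta}}=k_ps_\parallel\bm{h}$,
so $\dot F=-k_ps_\parallel^2$ by \eqref{basic}. Thus $F$ is
nonincreasing, $\int_0^\infty s_\parallel^2\,\mathrm{d}\tau\leq F(0)/m$,
and $\|\bm{\delta}\|\leq R$ for some constant $R$ by Lemma 1. Lemma 2
with $k=k_h$ gives
\begin{equation}\label{key1}
    mF+\ddt\delta_\parallel\leq M(1+R)|s_\parallel| .
\end{equation}
Integrate over $[0,t]$, using the monotonicity of $F$ on the left and
the Cauchy--Schwarz inequality on the right:
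\begin{equation}\label{bound}
    m\,t\,F(t)\leq 2R+M(1+R)\sqrt{tF(0)/m}.
\end{equation}
Hence $F\to0$, and $\bm{p}\to\bm{p}^*$ by Lemma 1. $\hfill\blacksquare$

\subsection{Convergence Subject to Input Constraints}
Given positive limits $\nu_b,\nu_f,\omega_r,\omega_l$, let
$\mathrm{sat}_\nu$ and $\mathrm{sat}_\omega$ send a real number to the
nearest point of $[-\nu_b,\nu_f]$ and $[-\omega_r,\omega_l]$,
respectively. The second law of \cite{cheah26} is
\begin{equation}\label{law2}
    \nu=\mathrm{sat}_\nu(s_\parallel),\qquad
    \omega=\mathrm{sat}_\omega(s_\perp).
\end{equation}

\noindent\textbf{Theorem 2.} \textit{Let the beacons be stationary and
let Assumptions 1--2 hold. Then the agent \eqref{model} under the law
\eqref{law2} satisfies $\bm{p}\to\bm{p}^*$ as $t\to\infty$.}

\noindent\textit{Proof.} Along the trajectory, \eqref{law2} is
\eqref{law1} with the continuous gains
$k_p=\mathrm{sat}_\nu(s_\parallel)/s_\parallel$ and
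$k_h=\mathrm{sat}_\omega(s_\perp)/s_\perp$, where $0/0:=1$. Since
$\|\bm{s}\|\leq\Gamma$, both gains lie in $[m,1]$ with
$m=\min\{\Gamma,\nu_b,\nu_f,\omega_r,\omega_l\}/\Gamma>0$. Theorem 1
applies. $\hfill\blacksquare$

\noindent\textit{Remark 1.} In both theorems, $F(t)=O(1/t)$. Indeed, put
$G(t)=tF(t)$. Integrating \eqref{key1} over $[t,2t]$ in place of $[0,t]$
gives $G(2t)\leq C(1+\sqrt{G(t)})$ for a constant $C$. Choose
$K\geq F(0)$ with $C(1+\sqrt K)\leq K$. Then $G\leq K$ on $[0,1]$ and,
by induction, on every interval $[0,2^j]$.

\section{Convergence of the unicycle agent to the Fermat--Weber point:
moving beacons}

\subsection{Problem Formulation}
The common velocity $\bm{v}^*$ is now any constant vector, unknown to
the agent.

\noindent\textbf{Problem 2.} \textit{Show that the law \eqref{law3}
below yields $\|\bm{p}-\bm{p}^*\|\to0$.}

\subsection{Control Law}
The third law of \cite{cheah26} has constant gains $k_1,k_2,k_3>0$ and a
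velocity estimate $\bm{\phi}\in\mathbb{R}^2$ with arbitrary initial
value. Because
$I_2-\bm{h}\bm{h}^\top=\bm{h}^\perp(\bm{h}^\perp)^\top$, where $I_2$ is
the identity matrix, the law can be written as
\begin{equation}\label{law3}
\begin{split}
    \nu&=k_1s_\parallel+\phi_\parallel,\qquad
    \omega=k_2(s_\perp+\phi_\perp),\\
    \dot{\bm{\phi}}&=k_3(s_\parallel\bm{h}-\phi_\perp\bm{h}^\perp).
\end{split}
\end{equation}
Let $\bm{w}:=\bm{\phi}-\bm{v}^*$ be the estimation error. Then
\begin{align}
    \dot{\bm{\delta}}&=\nu\bm{h}-\bm{v}^*
      =\bm{w}+k_1s_\parallel\bm{h}-\phi_\perp\bm{h}^\perp,\label{dd}\\
    \dot{\bm{w}}&=k_3(s_\parallel\bm{h}-\phi_\perp\bm{h}^\perp).\label{dw}
\end{align}

\subsection{Stability Analysis}

\noindent\textbf{Theorem 3.} \textit{Let the beacons move with a common
constant velocity $\bm{v}^*$ and let Assumptions 1--2 hold. Then the
agent \eqref{model} under the law \eqref{law3} satisfies
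$\|\bm{p}-\bm{p}^*\|\to0$ and $\bm{\phi}\to\bm{v}^*$ as $t\to\infty$.}

\noindent\textit{Proof.} Let
\[
    V=F+\frac{\|\bm{w}\|^2}{2k_3}-\frac{\bm{h}^\top\bm{v}^*}{k_2}.
\]
By \eqref{model}, \eqref{basic} and \eqref{law3}, its three terms have
derivatives
\begin{align*}
    -\bm{s}^\top(\nu\bm{h}-\bm{v}^*)
      &=-k_1s_\parallel^2-s_\parallel w_\parallel+s_\perp v^*_\perp,\\
    \bm{w}^\top\dot{\bm{w}}/k_3
      &=s_\parallel w_\parallel-\phi_\perp^2+\phi_\perp v^*_\perp,\\
    -\omega v^*_\perp/k_2&=-s_\perp v^*_\perp-\phi_\perp v^*_\perp .
\end{align*}
Hence $\dot V=-k_1s_\parallel^2-\phi_\perp^2$. Since
$V\geq F-\|\bm{v}^*\|/k_2$ and $F\geq0$, the functions $s_\parallel$ and
$\phi_\perp$ are square integrable and $F$ is bounded. By Lemma 1,
$\|\bm{\delta}\|\leq R$ for some constant $R$. For each fixed $T>0$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
    \int_t^{t+T}\bigl(|s_\parallel|+|\phi_\perp|\bigr)\,\mathrm{d}\tau
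    =o(1).
\end{equation}

By \eqref{dw} and \eqref{small}, $\bm{w}(\tau)=\bm{w}(t)+o(1)$ uniformly
for $\tau\in[t,t+T]$. Integrating \eqref{dd} over this interval
therefore yields
\[
    T\bm{w}(t)=\bm{\delta}(t+T)-\bm{\delta}(t)+o(1).
\]
So $\limsup_{t\to\infty}\|\bm{w}(t)\|\leq2R/T$ for every $T$, that is,
$\bm{w}\to\bm{0}_2$.

Now \eqref{dd} and \eqref{small} give
$\int_t^{t+T}\|\dot{\bm{\delta}}\|\,\mathrm{d}\tau=o(1)$. As
$|\dot F|\leq\Gamma\|\dot{\bm{\delta}}\|$, it follows that
$F(\tau)=F(t)+o(1)$ uniformly for $\tau\in[t,t+T]$. Lemma 2 with $k=k_2$
reads
\[
    k_2F+\ddt\delta_\parallel\leq\|\dot{\bm{\delta}}\|
    +k_2R\bigl(|s_\parallel|+|\phi_\perp|\bigr),
\]
and integrating it over $[t,t+T]$ yields
\[
    k_2T\,F(t)\leq2R+o(1).
\]
Since $T$ is arbitrary, $F\to0$. By Lemma 1,
$\|\bm{p}-\bm{p}^*\|\to0$. $\hfill\blacksquare$

\noindent\textit{Remark 2.} Theorems 1--3 contain the theorems with the
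same numbers in \cite{cheah26}. Those statements also invoke condition
(9) of that paper, which keeps $\bm{p}^*$ off the beacons and is not
needed here. Under that condition, the function $V_1$ of that paper
equals $F$, and for $\bm{v}^*\neq\bm{0}_2$ its function $V_2$ equals
$V+\|\bm{v}^*\|/k_2$. The form $V$ does not involve the direction
$\bm{v}^*/\|\bm{v}^*\|$, so $\bm{v}^*=\bm{0}_2$ requires no separate
treatment.

\section{Conclusion}
This paper has reproved the convergence of three bearing-only unicycle
laws for the FWLP, for collision-free motion among non-collinear beacons
that are at rest or share a constant velocity. In each case, the
dissipation identity bounds the position error, and integrating
inequality \eqref{key} shows that the excess cost tends to zero. The
argument needs neither invariant sets nor bounds on the bearing rates.
It gives the rate $O(1/t)$ for the excess cost under the two laws for
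stationary beacons. A rate for moving beacons is left for future work.

\end{document}
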